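\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\tM}{\tilde{M}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Short Proofs in Multiscale Information Theory:\\
Additivity over Independent Subsystems and\\
Reflection for Independent Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allen, Stacey and Bar-Yam summarize the structure of a finite system by
two curves, the complexity profile and the marginal utility of
information. They show that the first curve, and the reflection of the
second, are additive over independent subsystems. They deduce that the
two curves are reflections of each other when the system consists of
independent blocks of fully interdependent components. We give a short,
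self-contained proof of these results for any normalized, monotone,
strongly subadditive information function and any positive scales. The
main step adapts Shannon's argument for product sources: restricting a
description to independent parts, and adding the restrictions, loses no
utility and costs no more information. This replaces the linear
programming duality, perturbation argument and decomposition theorem of
the original proof.
\end{abstract}

\section{Introduction}

\subsection{Overview}

Large systems are often understood by dividing them into parts that have
no bearing on one another. An index of structure should respect such a
division, so that its value on the whole can be computed from its values
on the parts. Entropy does so by the definition of independence. For an
index that resolves information by scale, the property needs proof.

Allen, Stacey and Bar-Yam~\cite{ASB,ASB17} study two such indices in an
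axiomatic setting: the complexity profile~\cite{BarYam} and the marginal
utility of information (MUI). Their principal technical result is that
both obey addition laws over independent subsystems (Theorems 9, 13 and
14 and Corollary 15 of~\cite{ASB}). It leads to their reflection
principle for systems of independent blocks (Theorem 2 of~\cite{ASB}).
The proof of additivity runs through twelve numbered statements in three
appendices.

Most of that effort concerns the MUI, which is defined by optimizing
over descriptions of the system. A description of independent parts need
not itself separate into parts, and the original proof shows by
perturbation that an optimal one does. We avoid this step. Every
description, optimal or not, can be replaced by an explicit separated
one that is at least as good. The idea comes from Shannon's treatment of
product sources~\cite{Shannon}. Our contribution is to carry it out
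using only the axioms, and to shorten the remaining steps to match.

Sections~\ref{sec:systems}--\ref{sec:independence} recall the formalism.
Section~\ref{sec:indices} defines the indices and states the additivity
theorem, and Section~\ref{sec:blocks} derives the reflection principle.
Section~\ref{sec:discussion} discusses earlier work. The whole proof of
additivity is in Appendices~\ref{app:heredity}--\ref{app:mui}.
Appendix~\ref{app:complements}, which that proof does not use, recovers
two further statements of~\cite{ASB}.

\subsection{List of key concepts}

\begin{itemize}
\item \emph{Heredity:} Subsets of independent subsystems are again
  independent. This is the only lemma we need.
\item \emph{Residual information:} What a description leaves
  undescribed is itself an information function. Its subadditivity
  bounds the cost of describing independent parts separately.
\item \emph{Net utility:} If each unit of information has price $x>0$,
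  the reflected MUI is the largest amount that an optimal buyer would
  purchase. Purchases for independent parts add.
\end{itemize}

\section{Information and Systems}
\label{sec:systems}

\subsection{Definitions}

An \emph{information function} on a finite set $A$ is a real function
$H$ on the subsets of $A$ with three properties:
\begin{itemize}
\item \emph{Normalization:} $H(\emptyset)=0$.
\item \emph{Monotonicity:} $H(W)\le H(V)$ whenever $W\subseteq V$.
\item \emph{Strong subadditivity:}
  $H(V\cup W)+H(V\cap W)\le H(V)+H(W)$.
\end{itemize}
Normalization is implicit in~\cite{ASB}, as the empty-set case of
Eq.~(5) there. The axioms imply that $H$ is nonnegative and
\emph{subadditive}: $H(\bigcup_i V_i)\le\sum_i H(V_i)$.

A \emph{system} $\cA$ consists of a finite set $A$ of components, an
information function $H$ on $A$, and a scale $\sigma(a)>0$ for each
$a\in A$. Restricting $H$ and $\sigma$ to a subset of $A$ gives a
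\emph{subsystem}. We write $H(a)$ for $H(\{a\})$, and likewise for other
set functions.

\subsection{Simple examples}

We borrow two examples, with their labels, from~\cite{ASB}. In both,
$H$ is Shannon entropy in bits and every component has scale 1.
\begin{itemize}
\item \emph{Example} \textbf{C}: Two copies of one fair bit, together
  with an independent fair bit.
\item \emph{Example} \textbf{D}: Two independent fair bits, together
  with their sum modulo 2.
\end{itemize}

\section{Dependencies and Scale}

An \emph{irreducible dependency} is a region of the Venn diagram of the
components. We name it by the nonempty set $X\subseteq A$ of components
it includes. Its scale is $s(X)=\sum_{a\in X}\sigma(a)$. The
\emph{shared information} $I(X)$, which may be negative, is defined by
\begin{equation}
\label{eq:shared}
\sum_{X:\;X\cap V\neq\emptyset} I(X)=H(V)
\qquad\text{for all } V\subseteq A.
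\end{equation}
These equations have exactly one solution (cf.~\cite{Yeung}). Indeed,
subtracting the case $V=A\setminus W$ from the case $V=A$ gives the
equivalent system
\[
\sum_{\emptyset\neq X\subseteq W} I(X)=H(A)-H(A\setminus W)
\qquad\text{for all } W\subseteq A,
\]
which determines each $I(W)$ from the values on smaller sets.

The conservation law for scale-weighted information (Theorem 1
of~\cite{ASB}) follows by exchanging two sums:
\[
\sum_X s(X)I(X)=\sum_{a\in A}\sigma(a)\sum_{X\ni a}I(X)
=\sum_{a\in A}\sigma(a)H(a).
\]
This is the original argument, and we claim no improvement on it.

\section{Independence}
\label{sec:independence}

We say that $\cA$ is the union of \emph{independent} subsystems
$\cA_1,\ldots,\cA_k$ if their component sets satisfy
\begin{equation}
\label{eq:independent}
A=A_1\cup\cdots\cup A_k,\qquad H(A)=H(A_1)+\cdots+H(A_k).
\end{equation}
We do not need to assume that the $A_i$ are disjoint. The following
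hereditary property is classical for matroids and submodular
functions~\cite{Whitney,Cunningham}. Appendix~\ref{app:heredity} proves
it.

\begin{lemma}
\label{lem:heredity}
If Eq.~\eqref{eq:independent} holds, then $H(V)=\sum_i H(V\cap A_i)$
for every $V\subseteq A$.
\end{lemma}

\section{Quantitative Indices of Structure}
\label{sec:indices}

\subsection{Complexity profile}

The \emph{complexity profile} collects the information at or above a
given scale:
\begin{equation}
\label{eq:profile}
C(x)=\sum_{X:\;s(X)\ge x} I(X),\qquad x\ge0.
\end{equation}

\subsection{Marginal utility of information}

A \emph{descriptor} assigns to each $V\subseteq A$ an amount $f(V)$ of
information conveyed about $V$. In~\cite{ASB} this amount is written
$I(d;V)$, and it is subject only to the following constraints:
\begin{itemize}
\item[(i)] $0\le f(V)\le H(V)$ for all $V$;
\item[(ii)] $0\le f(V)-f(W)\le H(V)-H(W)$ for all $W\subseteq V$;
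\item[(iii)] for all $V$ and $W$,
\[
f(V)+f(W)-f(V\cup W)-f(V\cap W)\le H(V)+H(W)-H(V\cup W)-H(V\cap W).
\]
\end{itemize}
Constraint (ii) says that $f$ and $H-f$ are monotone. Given this, (i)
reduces to $f(\emptyset)=0$. Constraint (iii) says that $H-f$ is
strongly subadditive. Therefore
\begin{equation}
\label{eq:descriptor}
f\text{ is a descriptor}\iff
f\text{ is monotone and }H-f\text{ is an information function}.
\end{equation}
We call $H-f$ the \emph{residual information}. The \emph{cost} of $f$
is $f(A)$. Its \emph{utility}, and the \emph{maximal utility} for a
budget $y\ge0$, are
\[
u(f)=\sum_{a\in A}\sigma(a)f(a),\qquad
U(y)=\max\{u(f): f\text{ a descriptor},\ f(A)\le y\}.
\]

The descriptors form a convex polytope, so the points $(f(A),u(f))$ fill
a convex polygon, possibly degenerate. This polygon lies in the
rectangle $[0,H(A)]\times[0,u(H)]$, and contains its lower left and
upper right corners (take $f=0$ and $f=H$). Its upper boundary is thus
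concave, piecewise linear and nondecreasing, and is the graph of $U$ on
$[0,H(A)]$. For larger budgets $U$ is constant.

The \emph{marginal utility of information} $M(y)$ is the derivative of
$U$, taken from the right so that it exists for all $y\ge0$. It is a
nonincreasing, right-continuous step function with finitely many values,
and it vanishes for $y\ge H(A)$. Its \emph{reflection} $\tM$ is obtained
by exchanging the axes of its graph over $[0,H(A)]$. Explicitly,
$\tM(0)=H(A)$, and for $x>0$ we let $\tM(x)$ be the least $y\ge0$ with
$M(y)<x$.\footnote{The formula printed in~\cite{ASB} is
$\max\{y:M(y)\le x\}$. It cannot be meant literally, since this set is
unbounded. Our definition is the reflection described in words there,
and agrees with the one computed there for a block, endpoints included.}
Thus
\begin{equation}
\label{eq:reflection}
M(y)<x\iff y\ge\tM(x)\qquad(x>0,\ y\ge0).
\end{equation}

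\subsection{Additivity}

A subscript $i$ marks a quantity computed in the subsystem $\cA_i$. A
\emph{split} of $y$ is a list of nonnegative numbers $y_1,\ldots,y_k$
with sum $y$.

\begin{theorem}
\label{thm:additivity}
Let $\cA$ be the union of independent subsystems $\cA_1,\ldots,\cA_k$.
Then for all $x,y\ge0$,
\begin{align}
C(x)&=\sum_i C_i(x), \label{eq:addC}\\
U(y)&=\max_{\text{splits of }y}\ \sum_i U_i(y_i), \label{eq:addU}\\
\tM(x)&=\sum_i \tM_i(x), \label{eq:addMreflected}\\
M(y)&=\min_{\text{splits of }y}\ \max_i M_i(y_i). \label{eq:addM}
\end{align}
\end{theorem}

We prove Eq.~\eqref{eq:addC} in Appendix~\ref{app:profile} and the other
three formulas in Appendix~\ref{app:mui}.

\section{Systems of Independent Blocks}
\label{sec:blocks}

A \emph{block} is a system on a nonempty set $B$ in which all nonempty
subsets have the same information $h$. For a block,
Eq.~\eqref{eq:shared} is solved by $I(B)=h$ and $I(X)=0$ for $X\neq B$.

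Every descriptor of a block satisfies $u(f)\le s(B)f(B)$, by
monotonicity. Equality holds for the descriptors $f=tH$ with
$0\le t\le1$, whose costs cover $[0,h]$. Hence $U(y)=s(B)\min\{y,h\}$.
Reading off both indices, we find
\[
C(x)=\tM(x)=
\begin{cases} h & 0\le x\le s(B),\\ 0 & x>s(B).\end{cases}
\]
Summing over blocks by Eqs.~\eqref{eq:addC}
and~\eqref{eq:addMreflected} proves the reflection principle.

\begin{theorem}
\label{thm:reflection}
If $\cA$ is the union of independent blocks on the sets
$B_1,\ldots,B_k$, then for all $x\ge0$,
\[
C(x)=\tM(x)=\sum_{i:\;s(B_i)\ge x}H(B_i).
\]
\end{theorem}

In example \textbf{C}, both curves equal 2 on $[0,1]$, 1 on $(1,2]$ and
0 beyond. Example \textbf{D} shows, as in~\cite{ASB}, that the
hypothesis cannot simply be dropped: there $C(3)=-1$, whereas $\tM$ is
never negative.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the original proof}

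The only earlier proof of Theorem~\ref{thm:additivity} known to us is
that of Allen, Stacey and Bar-Yam. Stacey's thesis~\cite{Stacey} states
the addition laws and cites their work for the derivation. Our statement
numbers and comparisons refer to the 2014 text~\cite{ASB}; we have not
checked them against the appendices of the revised
version~\cite{ASB17}. There are three main savings.

\begin{enumerate}
\item \emph{Complexity profile:} The original proof builds an auxiliary
  system on the power set of $A$. It then runs an induction on four
  parameters, followed by a second induction. We substitute the expected
  answer into Eq.~\eqref{eq:shared} and use uniqueness.
\item \emph{Maximal utility:} The original proof uses duality to turn
  an optimal descriptor into one of least cost. It lowers that
  descriptor by a small amount on a family of sets, rechecks the
  constraints case by case, and finally applies Dantzig--Wolfe
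  decomposition. We use one restriction and one sum. The inequality we
  need, Eq.~\eqref{eq:cost}, already appears for two subsystems as a
  case of Lemma 10 of~\cite{ASB}. The point is that it settles the upper
  bound by itself.
\item \emph{Marginal utility:} The original proof follows an optimal
  split as the budget varies. It distinguishes three cases, leaves
  boundary and tied optima to the reader, and sets aside the corners of
  $U$. We prove the reflected formula first. The minimax formula then
  follows at every budget, with no cases.
\end{enumerate}

\subsection{Product sources}

Shannon~\cite{Shannon} found the rate-distortion curve of two
independent sources, with distortions added, by adding points of equal
slope on the separate curves. Appendix~\ref{app:mui} follows the same
plan, with cost in place of rate and lost utility in place of
distortion. Its passage from $U$ to $\tM$ is an elementary instance of
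the rule that convex conjugation turns infimal convolution into
addition~\cite{Rockafellar}. Related additivity arguments appear in the
work of Beigi and Gohari on tensorization~\cite{BeigiGohari}, and in
that of Matveev and Romashchenko on shape
functions~\cite[Proposition 3.6.A]{MR}.

Those information-theoretic results concern random variables and Shannon
entropy. Here neither $H$ nor $f$ need come from a probability
distribution. The reformulation~\eqref{eq:descriptor} is what lets the
method carry over.

\subsection{Other complexity profiles}

For Shannon entropy, additivity of the complexity profile goes back to
Bar-Yam~\cite{BarYam}. Siegenfeld and Bar-Yam~\cite{SB} prove an
addition law for a different family of profiles, defined by nested
partitions of the components.

\section{Conclusion}

For a union of independent subsystems, the addition laws have two simple
sources. Shared information is the unique solution of a linear system,
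and the information left by a descriptor obeys the same axioms as the
original information. The reflection principle for independent blocks
then reduces to comparing two rectangles.

\appendix

\section{Heredity of Independence}
\label{app:heredity}

\begin{proof}[Proof of Lemma~\ref{lem:heredity}]
Put $G(V)=\sum_i H(V\cap A_i)-H(V)$. Since $G(\emptyset)=G(A)=0$, it
suffices to show that $G$ is monotone. Given $a\in A\setminus V$, choose
$j$ with $a\in A_j$ and let $W=V\cap A_j$. Strong subadditivity for $V$
and $W\cup\{a\}$ reads
\[
H(V\cup\{a\})-H(V)\le H(W\cup\{a\})-H(W).
\]
So adding $a$ to $V$ raises the $j$th term of the sum at least as much
as it raises $H(V)$. The other terms do not decrease, and hence
$G(V\cup\{a\})\ge G(V)$.
\end{proof}

\section{Additivity of the Complexity Profile}
\label{app:profile}

\begin{proof}[Proof of Eq.~\eqref{eq:addC}]
Set $I_i(X)=0$ when $X\not\subseteq A_i$. For every $V\subseteq A$,
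Eq.~\eqref{eq:shared} in each subsystem and Lemma~\ref{lem:heredity}
give
\[
\sum_{X:\;X\cap V\neq\emptyset}\ \sum_i I_i(X)
=\sum_i H(V\cap A_i)=H(V).
\]
By uniqueness, $I=\sum_i I_i$. Now sum over all $X$ with $s(X)\ge x$.
\end{proof}

\section{Additivity of Marginal Utility of Information}
\label{app:mui}

\begin{proof}[Proof of Eq.~\eqref{eq:addU}]
Given any split of $y$, take descriptors $f_i$ of $\cA_i$ attaining
$U_i(y_i)$, and put $f(V)=\sum_i f_i(V\cap A_i)$. Then $f$ is monotone,
and by Lemma~\ref{lem:heredity},
\[
(H-f)(V)=\sum_i (H-f_i)(V\cap A_i).
\]
Each summand is an information function of $V$, because
$V\mapsto V\cap A_i$ preserves the empty set, unions and intersections.
So their sum is one too, and $f$ is a descriptor
by~\eqref{eq:descriptor}. Its cost is $\sum_i f_i(A_i)\le y$ and its
utility is $\sum_i u_i(f_i)$. Hence $U(y)\ge\sum_i U_i(y_i)$.

Conversely, let $f$ attain $U(y)$. Subadditivity of $H-f$ gives
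$H(A)-f(A)\le\sum_i\bigl(H(A_i)-f(A_i)\bigr)$. By independence the
values of $H$ cancel, leaving
\begin{equation}
\label{eq:cost}
\sum_i f(A_i)\le f(A)\le y.
\end{equation}
Choose a split of $y$ with $y_i\ge f(A_i)$ for all $i$. The restriction
$f_i$ of $f$ to subsets of $A_i$ is a descriptor of $\cA_i$ of cost at
most $y_i$. Since the $A_i$ cover $A$ and $f\ge0$,
\[
U(y)=u(f)\le\sum_i u_i(f_i)\le\sum_i U_i(y_i). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:addMreflected}]
For $x=0$ this is Eq.~\eqref{eq:independent}. Fix $x>0$ and consider the
net utility $N(y)=U(y)-xy$ for $y\ge0$. By~\eqref{eq:reflection}, its
slope $M(y)-x$ is nonnegative before $\tM(x)$ and negative from there
on. So $\tM(x)$ is the largest maximizer of $N$, and likewise in each
subsystem. Equation~\eqref{eq:addU} gives
\[
N(y)=\max_{\text{splits of }y}\ \sum_i N_i(y_i).
\]
The maximizers of $N$ are therefore exactly the sums $\sum_i y_i$ in
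which each $y_i$ maximizes $N_i$. The largest such sum is
$\sum_i\tM_i(x)$.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:addM}]
Let $m$ be the right-hand side; the minimum exists because each $M_i$
takes finitely many values. For every $x>0$,
Eqs.~\eqref{eq:reflection} and~\eqref{eq:addMreflected} give
\begin{align*}
M(y)<x
&\iff y\ge\textstyle\sum_i\tM_i(x)\\
&\iff \text{some split of $y$ has $y_i\ge\tM_i(x)$ for all $i$}\\
&\iff \text{some split of $y$ has $M_i(y_i)<x$ for all $i$}\\
&\iff m<x.
\end{align*}
Since $M(y)$ and $m$ are nonnegative, they are equal.
\end{proof}

This completes the proof of Theorem~\ref{thm:additivity}.

\section{Optimal Descriptors and Corners}
\label{app:complements}

We continue to assume Eq.~\eqref{eq:independent}.

\paragraph{Optimal descriptors separate.}
Theorem 12 of~\cite{ASB}, which we bypassed, is now a corollary: if
$0\le y\le H(A)$ and $f$ attains $U(y)$, then $f(A)=\sum_i f(A_i)$.

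To see this, note that a descriptor of utility $u(H)$ leaves zero
residual information on each component. By subadditivity it leaves none
on $A$, so it costs $H(A)$. The concave function $U$ thus first reaches
its maximum at $H(A)$, and is strictly increasing on $[0,H(A)]$.
Restricting $f$ and applying Eq.~\eqref{eq:addU} gives
\[
U(y)\le\sum_i U_i\bigl(f(A_i)\bigr)\le U\Bigl(\sum_i f(A_i)\Bigr).
\]
This forces equality throughout Eq.~\eqref{eq:cost}.

\paragraph{Corners can be omitted.}
In~\cite{ASB} the MUI is left undefined at corners of the maximal
utility. Equation~\eqref{eq:addM} holds with that convention too. If
$y>0$ is not a corner of $U$, choose $0<y'<y$ with $M(y')=M(y)$, and a
split of $y'$ attaining the minimum in Eq.~\eqref{eq:addM}. Distribute
the remainder $y-y'$ among its parts in positive amounts, avoiding the
finitely many corners of the $U_i$. No $M_i$ increases. Hence the
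minimum for $y$ is attained at a split where every $U_i$ is
differentiable.

\end{document}
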